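# Universal consistency of relevance vector machines with analytic kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The relevance vector machine (RVM) gives each of $n$ kernel nodes its own prior variance and selects all $n$ variances by maximizing the evidence. We prove that this procedure is universally consistent. For a class of analytic stationary kernels that includes the Gaussian and rational quadratic kernels, at any fixed bandwidth, the fitted function converges in measure to the regression function under every distribution on $\mathbb R^d\times\mathbb R$ with $\mathbb EY^2<\infty$. A combination of $o(n)$ nodes reproduces the fit. A variational logistic RVM likewise attains the Bayes risk under every distribution. For bounded designs we obtain an oracle inequality and the exact rate exponent over Hölder classes. These results follow from a deterministic inequality, valid for every configuration of points, which bounds the number of nodes a prior can use by a sublinear power of its log-determinant. We also construct an analytic kernel outside our class for which the RVM fits pure noise.

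## 1 Introduction

Assigning a separate prior variance to each node and learning these variances from the data is a classical way to prune a model [14, 15]. Its best-known kernel version is the relevance vector machine of Tipping [22], proposed as a probabilistic alternative to the support vector machine (SVM). The RVM has no regularization constant to tune, and in experiments it keeps far fewer nodes than the SVM.

The basic theory of the SVM was settled soon afterwards. With suitable regularization the SVM is universally consistent [19], meaning consistent without assumptions on the distribution, as in Stone's theorem [21]. On noisy problems it keeps a positive fraction of the sample [20]. We know of no published counterpart for the RVM.

The answer is not obvious, since the RVM fits $n$ hyperparameters to $n$ observations. With orthogonal nodes it retains a constant fraction of them even when the response is pure noise. Any protection against overfitting must therefore come from the way the nodes overlap. A distribution-free proof has to quantify this overlap for designs that may repeat, cluster at many scales, or lie extremely close to a curve. Such designs admit no useful lower bound on the eigenvalues of the kernel matrix.

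We replace eigenvalue lower bounds by a comparison between two precisions. For any point set in a small cube, the numerical rank of the nodes at precision $e^{-Cv}$ exceeds their rank at precision $e^{-v}$ by at most a power of $\log v$. The finer rank controls how much noise nodes of variance $e^v$ can fit. The coarser rank is penalized by the evidence, at a cost of order $v$ per dimension.

### 1.1 Related Work

**Relevance vector machines.** Faul and Tipping [12] computed the derivatives of the evidence and the pruning condition for a single node. Wipf and Rao [24] showed that local optima are attained with at most $n$ active nodes, which gives no information when there are only $n$ nodes. Wipf and Nagarajan [23] rewrote the method as penalized least squares, and we use this form. Bishop and Tipping [5] introduced a variational RVM. Dixit and Roy [10] studied posterior propriety. The closest statistical result is due to Fang and Ghosh [11]. They prove posterior contraction for a different, fully Bayesian model with global-local priors, under conditions on the kernel matrix. General theory for evidence maximization [16] requires a covering bound for the family of priors, which is the difficult step here.

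**Approximation theory.** Upper bounds on the eigenvalues of smooth kernels hold for all designs [4] and improve on algebraic varieties [1]. We instead need to compare a spectrum with itself. Our comparison is a quantitative analogue of an algebraic fact: the $p$-th power of a polynomial ideal of codimension $N$ has codimension at most $p^dN$, as one sees from leading monomials [8]. The hyperbolic cross that appears in our proof plays a related role in exact interpolation [17].

### 1.2 Our Contributions

- We bound the effective number of nodes, and the number of relevance vectors at a local optimum, in terms of the log-determinant, for every design (Theorem 1).
- We prove almost sure universal consistency and sparsity in regression and in classification (Theorems 2 and 3).
- We give an oracle inequality and matching rate exponents at a fixed bandwidth (Theorem 4 and Corollary 5). We also show that analyticity of the kernel alone is insufficient (Proposition 6).

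## 2 Preliminaries

### 2.1 Kernel Networks

Let $k(x)=\int e^{i\xi\cdot x}\Lambda(d\xi)$, where $\Lambda$ is a symmetric probability measure on $\mathbb R^d$. Let $H$ be the real reproducing kernel Hilbert space of $k$. Since $k(0)=1$, we have $\|f\|_\infty\le\|f\|_H$.

Given data $(X_j,Y_j)_{j\le n}$ with $n\ge3$, the nodes are $k_j=k(\cdot-X_j)$ and the network is $f_w=\sum_jw_jk_j$. For $T\subset\{1,\dots,n\}$, let $H_T=\mathrm{span}\{k_j:j\in T\}$. The kernel matrix $\Phi=(k(X_i-X_j))_{ij}$ has columns $\phi_j$.

We write $y=(Y_i)_i$, $f(X)=(f(X_i))_i$ and $\|f\|_n=\|f(X)\|/\sqrt n$, where $\|\cdot\|$ is the Euclidean norm. Distances between inputs are measured in the maximum norm.

### 2.2 Node-wise Variances

For $\tau\in[0,\infty)^n$ define
$$\Sigma_\tau=I+\Phi\,\mathrm{diag}(\tau)\,\Phi,\qquad D(\tau)=\log\det\Sigma_\tau,\qquad \|w\|_\tau^2=\sum_jw_j^2/\tau_j,$$
where $\tau_j=0$ forces $w_j=0$. For every $z\in\mathbb R^n$,
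$$z^\top\Sigma_\tau^{-1}z=\min_w\big\{\|z-\Phi w\|^2+\|w\|_\tau^2\big\}.\tag{1}$$

The points $X_j$ with $\tau_j>0$ are the *relevance vectors*. An arbitrary distribution can produce repeated or almost repeated inputs. We therefore define $N_{\rm rv}(\tau)$ as the largest number of relevance vectors with pairwise distances at least $\exp(-\log^3n)$. If the inputs are polynomially separated, this is the number of nonzero $\tau_j$ for large $n$.

## 3 Node Selection by Evidence Maximization

### 3.1 Regression

**Prior:** The weights $w_j\sim N(0,\sigma^2\tau_j)$ are independent. The working likelihood is $y\mid w\sim N(\Phi w,\sigma^2I)$, and we do not assume that it is correct.

**Evidence:** Up to a constant, minus twice the log evidence is
$$\mathcal L(\tau,\sigma^2)=n\log\sigma^2+Q(\tau)/\sigma^2+D(\tau),\qquad Q(\tau)=y^\top\Sigma_\tau^{-1}y .$$
We impose the floor $\sigma^2\ge1/n$, which guarantees that a minimizer exists. The variances $\tau_j$ are unrestricted. A fit $(\hat\tau,\hat\sigma^2)$ predicts with the posterior mean $\hat f=f_{\hat w}$, where $\hat w$ attains (1) for $z=y$.

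### 3.2 Classification

**Prior:** The weights $w_j\sim N(0,4\tau_j)$ are independent. Labels lie in $\{\pm1\}$, and the likelihood is logistic, with loss $\ell(t)=\log(1+e^{-t})$.

**Variational bound:** Use a Gaussian variational distribution and the quadratic bound $\ell''\le1/4$ of Böhning and Lindsay [6]. After optimizing the variational mean and covariance, minus twice the evidence lower bound is
$$\mathcal L_c(\tau)=\min_w\Big\{2\sum_i\ell(Y_if_w(X_i))+\tfrac14\|w\|_\tau^2\Big\}+D(\tau).$$
A fit $\hat\tau$ predicts with $\hat f=f_{\hat w}$, where $\hat w$ attains this minimum.

## 4 Relevance Vector Machines: Theory

The kernel is fixed. Assume that, for some $a\in(0,1]$:

- **A.1** $\int e^{a\|\xi\|_1}\Lambda(d\xi)<\infty$.
- **A.2** On $[-a,a]^d$, $\Lambda$ dominates a positive multiple of Lebesgue measure.
- **A.3** The support of $\Lambda$ is $\mathbb R^d$.

Assumption A.1 says that $k$ is real analytic. Assumption A.2 lets $H$ imitate polynomials locally. Assumption A.3 is used only to make $H$ dense in every $L^2(P_X)$. All three hold for every analytic stationary kernel with a positive continuous spectral density. They hold at every bandwidth for the Gaussian, rational quadratic, inverse multiquadric and Gaussian spectral mixture kernels.

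Below, $\mathcal X$ is a fixed bounded subset of a real algebraic set of dimension $d_0\ge1$. Every bounded subset of $\mathbb R^d$ qualifies with $d_0=d$. Constants $c,C>0$ may depend on $k$, $\mathcal X$ and the fixed parameters of each statement. They do not depend on $n$, $\tau$ or the design.

### 4.1 Sparsity for arbitrary designs

**Theorem 1.** *Let A.1–A.2 hold. Let $X_1,\dots,X_n\in\mathbb R^d$ be arbitrary, with $n_{\rm out}$ of them outside $\mathcal X$. For $\tau\in[0,\infty)^n$ and $V\ge C\log n$, put*
$$r=n_{\rm out}+CV^{d_0}+C\,D(\tau)\frac{(\log V)^{2d+1}}{V}.$$

*(a) There is $T\subset\{j:\tau_j>0\}$ with $|T|\le r$ such that $\mathrm{dist}_H(f_w,H_T)\le n^{-2}\|w\|_\tau$ for all $w$.*

*(b) Suppose $\tau$ is a local minimizer of $z^\top\Sigma_\tau^{-1}z+D(\tau)$ for some $z\in\mathbb R^n$. Then every set of relevance vectors with pairwise distances at least $e^{-V}$ has at most $r$ elements.*

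For a design in $\mathcal X$, the best choice of $V$ gives $r$ of order $1+D^{d_0/(d_0+1)}$, up to logarithms. The penalty $D$ thus grows faster than linearly in the number of usable nodes. For orthogonal nodes it can grow linearly.

### 4.2 Universal consistency

Let $(X_i,Y_i)$ be i.i.d. from $P$, and let $\mathbf 1$ denote the vector of ones.

**Theorem 2.** *Let A.1–A.3 hold. Let $P$ be any distribution on $\mathbb R^d\times\mathbb R$ with $\mathbb EY^2<\infty$, and let $f_0(x)=\mathbb E[Y\mid X=x]$. Almost surely, every sequence of fits with*
$$\mathcal L(\hat\tau,\hat\sigma^2)\le\min_{\sigma^2}\mathcal L(\mathbf 1,\sigma^2)+o(n)\tag{2}$$
*has the following properties.*

1. *$\|\hat f-f_0\|_n\to0$ and $\int\min(1,|\hat f-f_0|)\,dP_X\to0$.*
2. *$\hat f$ is within $o(1)$, uniformly on $\mathbb R^d$, of a combination of $o(n)$ of its nodes.*
3. *If $\hat\tau$ is a local minimizer of $\mathcal L(\cdot,\hat\sigma^2)$, then $N_{\rm rv}(\hat\tau)=o(n)$.*

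*If $P_X$ has bounded support, both counts are $O(n^{d/(d+1)}\log^{2d+2}n)$.*

Condition (2) holds for global maximizers of the evidence. It also holds for every iterate of an ascent method, such as EM, started at $\tau=\mathbf 1$ with the best $\sigma^2$. Consistency therefore does not require solving the nonconvex problem. If $Y$ is bounded, part 1 gives $L^2(P_X)$ consistency after clipping $\hat f$ to an interval containing the range of $Y$.

**Theorem 3.** *Let A.1–A.3 hold, and let $P$ be any distribution on $\mathbb R^d\times\{\pm1\}$. Almost surely, every sequence of fits with $\mathcal L_c(\hat\tau)\le\mathcal L_c(\mathbf 1)+o(n)$ satisfies*
$$\int\Big(\frac1{1+e^{-\hat f(x)}}-P(Y=1\mid X=x)\Big)^2dP_X\to0,$$
*and the error of $\mathrm{sign}\,\hat f$ tends to the Bayes risk. Parts 2 and 3 of Theorem 2 also hold, with $\mathcal L_c$ in place of $\mathcal L$.*

For kernel classifiers regularized by $\|f\|_H^2$, sparsity conflicts with estimating conditional probabilities [3]. Theorem 3 shows that learned node variances deliver both.

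### 4.3 Rates of convergence

We now take an arbitrary deterministic design in $\mathcal X$, and assume:

- **A.4** $Y_i=f_0(X_i)+\varepsilon_i$ with $|f_0|\le B$. The errors are independent, centered and uniformly sub-Gaussian, with variances bounded away from zero.

**Theorem 4.** *Let A.1, A.2 and A.4 hold. Let $\tau^\circ$ be deterministic, with*
$$\Delta:=f_0(X)^\top\Sigma_{\tau^\circ}^{-1}f_0(X)+D(\tau^\circ)\le n.$$
*For large $n$, with probability at least $1-1/n$, every fit with $\mathcal L(\hat\tau,\hat\sigma^2)\le\min_{\sigma^2}\mathcal L(\tau^\circ,\sigma^2)$ satisfies*
$$n\|\hat f-f_0\|_n^2+D(\hat\tau)\le C\big(\Delta+\log^{3d_0+1}n\big).$$

Relative to the benchmark $\Delta$, learning $n$ variances costs a constant factor and a polylogarithmic term.

**Corollary 5.** *Let A.1, A.2 and A.4 hold, and let $f_0$ have $\beta$-Hölder norm at most $B$ on a cube containing $\mathcal X$. For large $n$, with probability at least $1-1/n$, every global minimizer of $\mathcal L$ satisfies*
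$$\|\hat f-f_0\|_n^2\le n^{-\frac{2\beta}{2\beta+d_0+1}}(\log n)^C,\qquad N_{\rm rv}(\hat\tau)\le n^{\frac{d_0}{2\beta+d_0+1}}(\log n)^C.$$
*On the regular $n$-point grid in $[0,1]^d$, some $f_0$ in this Hölder ball gives, with the same probability,*
$$\|\hat f-f_0\|_n^2\ge n^{-\frac{2\beta}{2\beta+d+1}}(\log n)^{-C}.$$

Without any tuning, the rate improves with the smoothness and depends on $d_0$ in place of $d$. Its exponent is the minimax exponent for one additional dimension, and the lower bound shows that this loss is real.

### 4.4 Discussion of theoretical derivations

The main step is Lemma 11. It starts from many polynomials that are small on a point set and produces many that are far smaller. Taking powers makes the values smaller, but it can destroy quantitative linear independence. We therefore first construct polynomials that equal, on the torus, a monomial times a function with values in $[0,1]$ and mean close to one. Their powers stay close to distinct monomials.

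Lemma 12 transfers this statement to the kernel, using A.1 in one direction and A.2 in the other. The next result shows that smoothness and density of $H$ cannot replace A.2.

**Proposition 6.** *Let $X$ be uniform on $[0,1)^2$ and let $Y\sim N(0,1)$ be independent of $X$. There is a kernel satisfying A.1, with $H$ dense in $L^2(P_X)$, for which the following holds. Along a subsequence of sample sizes, with probability tending to one, every global minimizer of $\mathcal L$ has $\|\hat f-f_0\|_n\ge c$ and at least $cn$ relevance vectors.*

## 5 Conclusion

For the standard analytic kernels, maximizing the evidence over one variance per observation is consistent under every distribution with a square-integrable response, and it produces a network of sublinear effective size. The reason is deterministic: on any bounded point set, the log-determinant grows superlinearly in the number of nodes that the prior can use.

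## 6 Limitations and Future Work

Our model has a fixed bandwidth, a floor on the noise variance and no intercept. The count $N_{\rm rv}$ treats superpolynomially close inputs as one. The rates in Section 4.3 are in the empirical norm, and their logarithmic factors are not optimized. Theorem 3 concerns the fixed-curvature variational bound. It does not cover the Laplace approximation of [22] or the bound used in [5], whose curvature weights can be arbitrarily small.

## Appendix A. Definitions and General Lemmas

### A.1 Definitions

Let $\mathcal P_m$ be the space of real polynomials of degree less than $m$ in each variable. Its norm is the Euclidean norm of the coefficients, which equals the $L^2$ norm on the unit torus with normalized measure.

A *cell* is a cube $x_0+[-b/2,b/2]^d$ with $b=a/(2d)$. Its local coordinate is $u=(x-x_0)/b\in[-\frac12,\frac12]^d$. At most $C$ cells cover $\mathcal X$.

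For an index set $J$, the *numerical rank* $\rho(J,v)$ is the least dimension of a subspace $E\subset H$ with $\mathrm{dist}(k_j,E)\le e^{-v}$ for all $j\in J$. Passing to $E^\perp$, it is also the least codimension of a closed subspace on which $|f(X_j)|\le e^{-v}\|f\|_H$ for all $j\in J$.

### A.2 General Lemmas

**Lemma 7.** *Let A.1–A.2 hold. Fix a cell and $m\ge2$.*

1. *There is a linear map $\mathcal T_m:H\to\mathcal P_m$ with $\|\mathcal T_mf\|\le C\|f\|_H$ and $|f(x)-\mathcal T_mf(u)|\le C2^{-m}\|f\|_H$ on the cell.*
2. *Let $\psi_m(x)=\prod_i\mathrm{sinc}(a(x-x_0)_i/m)^m$, where $\mathrm{sinc}\,t=\sin t/t$. Then $\psi_m\ge1/2$ on the cell, and $\iota_mF(x)=F(u)\psi_m(x)$ defines a map $\iota_m:\mathcal P_m\to H$ of norm at most $e^{Cm\log m}$.*

**Proof.** (1) Write $f(x)=\int e^{i\xi\cdot x}g\,d\Lambda$ with $\|g\|_{L^2(\Lambda)}=\|f\|_H$. By A.1, the Taylor coefficients of $u\mapsto f(x_0+bu)$ have absolute sum at most $\int e^{b\|\xi\|_1}|g|\,d\Lambda\le C\|f\|_H$. Truncate the series to $\mathcal P_m$. Every discarded monomial is at most $2^{-m}$ in modulus on the cell.

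(2) The lower bound follows from $\mathrm{sinc}\,t\ge1-t^2/6$. For $j<m$ we have $|t^j\,\mathrm{sinc}^mt|\le|\mathrm{sinc}\,t|$, so $\|\iota_mF\|_{L^2(\mathbb R^d)}\le e^{Cm\log m}\|F\|$. The Fourier transform of $\iota_mF$ is supported in $[-a,a]^d$. By A.2, such functions satisfy $\|f\|_H\le C\|f\|_{L^2}$. ∎

**Lemma 8.** *Let A.1–A.2 hold and let $v\ge1$.*

1. *If $X_j\in\mathcal X$ for all $j\in J$, then $\rho(J,v)\le Cv^{d_0}$.*
2. *There is $T\subset J$ with $|T|\le\rho(J,v)$ and $\mathrm{dist}(k_j,H_T)\le(n+1)e^{-v}$ for all $j\in J$.*
3. *If $\lambda_{\min}(\Phi_{JJ})>ne^{-2v}$, then $|J|\le\rho(J,v)$.*

**Proof.** (1) The restriction of $\mathcal P_m$ to a fixed algebraic set of dimension $d_0$ has dimension $O(m^{d_0})$ [8, Chapter 9]. Take $m=\lceil Cv\rceil$, and require in each cell that $\mathcal T_mf$ vanish on $\mathcal X$. This imposes $O(v^{d_0})$ linear conditions, and Lemma 7(1) gives the claim.

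(2) Project the $k_j$ onto an optimal $E$. Among the projections, choose a basis of their span with maximal volume, indexed by $T$. By Cramer's rule, every projection has coefficients of modulus at most one in this basis. Apply the same coefficients to the unprojected nodes.

(3) Otherwise some unit vector $h\in\mathbb R^J$ has $\sum h_jk_j\perp E$. Then $h^\top\Phi_{JJ}h\le ne^{-2v}$. ∎

**Lemma 9.** *For $t>0$, $g\in H$ and any subspace $E\subset H$ of dimension $m$,*
$$g(X)^\top\Sigma_{t\mathbf 1}^{-1}g(X)\le\frac{\|g\|_H^2}{2\sqrt t},\qquad D(t\mathbf 1)\le m\log(1+tn^2)+2\sqrt t\sum_j\mathrm{dist}(k_j,E)^2 .$$

**Proof.** We have $g(X)=\Phi^{1/2}h$ with $\|h\|\le\|g\|_H$, and $\lambda/(1+t\lambda^2)\le1/(2\sqrt t)$. This gives the first bound. The eigenvalues of $\Phi$ are at most $n$, and those after the largest $m$ sum to at most $\sum_j\mathrm{dist}(k_j,E)^2$. For the latter, use $\log(1+t\lambda^2)\le2\sqrt t\lambda$. ∎

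**Lemma 10.**

1. *Suppose $\mathbb Ee^{\langle h,\varepsilon\rangle}\le e^{M^2\|h\|^2/2}$ for all $h\in\mathbb R^n$. For each $T\subset\{1,\dots,n\}$, let $\Pi_T$ be a fixed orthogonal projection of rank at most $|T|+1$. With probability at least $1-n^{-2}$, all $T$ satisfy*
$$\|\Pi_T\varepsilon\|^2\le CM^2\big(|T|\log(en/|T|)+\log n\big).$$
2. *Let the data be i.i.d. with empirical measure $P_n$, and let $g_1,g_2$ be fixed measurable functions of $(x,y)$. Almost surely, for every sequence with $|T_n|=o(n)$,*
$$\sup_{f\in H_{T_n},\,t\in\mathbb R}\big|(P_n-P)(g_1f+g_2>t)\big|\to0.$$

**Proof.** (1) A $\frac12$-net of the unit sphere in the range of $\Pi_T$ gives $\|\Pi_T\varepsilon\|^2\le CM^2(|T|+1+s)$ with probability at least $1-e^{-s}$. Take $s=|T|\log(en/|T|)+4\log n$ and sum over $T$.

(2) We use the conditioning argument of sample compression [13]. Fix $\delta>0$ and a set $T$ with $|T|\le\eta n$, and condition on the observations indexed by $T$. The sets in question have VC dimension at most $|T|+2$. Apply the Vapnik–Chervonenkis inequality and Sauer's lemma [9] to the remaining observations. For small $\eta$, the supremum exceeds $\delta+\eta$ with probability at most $8\exp(Cn\eta\log(1/\eta)-cn\delta^2)$.

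There are at most $(e/\eta)^{\eta n}$ choices of $T$. If $\eta$ is small enough in terms of $\delta$, the union bound is summable in $n$. The Borel–Cantelli lemma completes the proof. ∎

## Appendix B. Requisite Lemmas for Theorem 1

**Lemma 11 (Raising the precision).** *Let $Z\subset[-\frac12,\frac12]^d$. Suppose that a subspace $W\subset\mathcal P_m$ of codimension at most $N$ satisfies $|F(u)|\le2^{-m}\|F\|$ for all $F\in W$ and $u\in Z$. Then, for every integer $p\ge1$, there is a subspace $W'\subset\mathcal P_{2pm}$ of codimension at most $4p^{d+1}(1+\log m)^dN$ such that*
$$|F(u)|\le2(2pm)^{d/2}\,2^{-pm}\|F\|\qquad(F\in W',\ u\in Z).$$

**Proof.** Fix $\alpha\in\{0,\dots,m-1\}^d$ and put $\mu_\alpha=\prod_i(\alpha_i+1)$. Let $(F_l)$ be an orthonormal basis of $W\cap\mathrm{span}\{u^\gamma:\gamma\le\alpha\}$. It has at least $\mu_\alpha-N$ elements. The reflected polynomials $F_l^*(u)=u^\alpha F_l(1/u_1,\dots,1/u_d)$ are also orthonormal. Define
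$$G_\alpha=\mu_\alpha^{-1}\sum_lF_lF_l^* .$$

For $u\in Z$, the hypothesis gives $\sum_lF_l(u)^2\le4^{-m}$, and Bessel's inequality gives $\sum_lF_l^*(u)^2\le\mu_\alpha$. Hence $|G_\alpha|\le2^{-m}$ on $Z$.

On the unit torus $F_l^*=u^\alpha\overline{F_l}$, so
$$G_\alpha=u^\alpha g_\alpha,\qquad g_\alpha=\mu_\alpha^{-1}\sum_l|F_l|^2 .$$
Bessel's inequality gives $0\le g_\alpha\le1$, and orthonormality gives $\int(1-g_\alpha)\le N/\mu_\alpha$.

Define a linear map $\mathcal A$ on the monomials of $\mathcal P_{2pm}$ as follows. If $\max_i\gamma_i\ge pm$, let $\mathcal Au^\gamma=u^\gamma$. Otherwise put $\alpha=\lfloor\gamma/p\rfloor$ and let
$$\mathcal Au^\gamma=u^{\gamma-p\alpha}G_\alpha^p .$$
This polynomial has degree at most $2\gamma_i$ in $u_i$, so it belongs to $\mathcal P_{2pm}$. In both cases $|\mathcal Au^\gamma|\le2^{-pm}$ on $Z$. In the second case,
$$\|\mathcal Au^\gamma-u^\gamma\|^2=\int(1-g_\alpha^p)^2\le p\int(1-g_\alpha)\le pN/\mu_\alpha .$$
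Each $\alpha$ arises from $p^d$ exponents $\gamma$. Therefore
$$\|\mathcal A-I\|_F^2\le p^{d+1}N\sum_\alpha\mu_\alpha^{-1}\le p^{d+1}N(1+\log m)^d .$$

At most $4\|\mathcal A-I\|_F^2$ singular values of $\mathcal A-I$ exceed $1/2$. Thus $\|\mathcal AG\|\ge\|G\|/2$ on a subspace $U$ of at most that codimension. Take $W'=\mathcal AU$, which has the same dimension as $U$. If $F=\mathcal AG$ with $G\in U$, then on $Z$ we have $|F|\le2^{-pm}(2pm)^{d/2}\|G\|$, and $\|G\|\le2\|F\|$. ∎

For the rest of this appendix, fix $\tau$ and put $S=\Phi\Sigma_\tau^{-1}\Phi$. Then
$$S\preceq\Phi^2\preceq n\Phi,\qquad 0<S_{jj}\le\min(n,1/\tau_j),\tag{3}$$
where the last bound uses $\Sigma_\tau\succeq I+\tau_j\phi_j\phi_j^\top$.

Call a node $j$ in a given cell *$v$-absorbed* if $h^\top Sh\le e^{-v}$ for a vector $h$ of one of two forms:

- $h=e_j$, the $j$-th coordinate vector; or
- $h=e_j-\theta e_l$, where $|\theta|\le e^{v/20}$, $X_l$ is in the same cell, and $\|X_j-X_l\|_\infty\ge e^{-v/40}$.

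**Lemma 12 (Cost of absorbed nodes).** *Let A.1–A.2 hold and let $v\ge C\log n$. If $J$ is a set of $v$-absorbed nodes in one cell, then*
$$\rho(J,60v)\le C\,D(\tau)\,(\log v)^{2d+1}/v .$$

**Proof.** *Step 1: a coarse bound in $H$.* All eigenvalues of $\Sigma_\tau$ are at least one. Hence the number $N$ of those exceeding $e^{v/2}$ satisfies $N\le2D(\tau)/v$. Let $\Pi$ project onto the remaining eigenvectors. The vector $h_j$ associated with $j\in J$ satisfies
$$\|\Pi\Phi h_j\|^2\le e^{v/2}h_j^\top Sh_j\le e^{-v/2},\qquad\|h_j\|\le2e^{v/20}.$$
Let $M$ be the matrix with columns $h_j$. Then
$$M^\top\Phi M=M^\top(I-\Pi)\Phi M+M^\top\Pi\Phi M.$$
The first term has rank at most $N$, and the second has norm at most $2ne^{-v/5}$. The left side is the Gram matrix of the functionals $f\mapsto h_j^\top f(X)$ on $H$. So there is a closed subspace $H_0$ of codimension at most $N$ on which
$$|h_j^\top f(X)|\le\sqrt{2n}\,e^{-v/10}\|f\|_H\qquad(j\in J).\tag{4}$$

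*Step 2: passage to polynomials.* Let $m=\lfloor cv/\log v\rfloor$, with $c$ so small that $m\le v/40$ and $\iota=\iota_{m+1}$ has norm at most $e^{v/40}$. Define
$$W=\{F\in\mathcal P_m:\ \iota F,\ \iota(u_1F),\dots,\iota(u_dF)\in H_0\}.$$
Its codimension is at most $(d+1)N$. Fix $F\in W$ and put $\eta=\sqrt{2n}\,e^{-3v/40}\|F\|$.

If $h_j=e_j$, then (4) gives $|\iota F(X_j)|\le\eta$. Otherwise, let $u,u'$ be the local coordinates of $X_j,X_l$, and choose $i$ with $|u_i-u_i'|\ge e^{-v/40}$. By (4),
$$|\iota F(X_j)-\theta\,\iota F(X_l)|\le\eta,\qquad|u_i\,\iota F(X_j)-u_i'\,\theta\,\iota F(X_l)|\le\eta .$$
Eliminating $\iota F(X_l)$ gives $|\iota F(X_j)|\le2e^{v/40}\eta$. Since $\psi_{m+1}\ge1/2$ on the cell, in both cases the local coordinate $u$ of $X_j$ satisfies
$$|F(u)|\le4\sqrt{2n}\,e^{-v/20}\|F\|\le2^{-m}\|F\| .$$

*Step 3: return to $H$.* Apply Lemma 11 with $p=\lceil100v/m\rceil=O(\log v)$. The subspace $\{f\in H:\mathcal T_{2pm}f\in W'\}$ has codimension at most $CN(\log v)^{2d+1}$. By Lemma 7(1), its elements satisfy
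$$|f(X_j)|\le Cv^{d/2}2^{-100v}\|f\|_H\le e^{-60v}\|f\|_H\qquad(j\in J).\ ∎$$

The next lemma uses the second-order optimality condition. The derivatives are those of [12], in a different parametrization. The eigenvalue bound is related to classical results on distance matrices [2, 18].

**Lemma 13 (Geometry of a local optimum).** *Let $\tau$ be a local minimizer of $z^\top\Sigma_\tau^{-1}z+D(\tau)$, and let $q_j=\phi_j^\top\Sigma_\tau^{-1}z$. Then $q_j^2=S_{jj}$ whenever $\tau_j>0$. On these indices put $R_{jl}=S_{jl}/(q_jq_l)$. If $J$ is a set of such indices with $1-R_{jl}\ge\delta$ for all distinct $j,l\in J$, where $0<\delta\le1$, then*
$$\lambda_{\min}(R_{JJ})\ge\delta/(9\sqrt n).$$

**Proof.** The gradient of the objective has entries $S_{jj}-q_j^2$, and the Hessian has entries $2q_jq_lS_{jl}-S_{jl}^2$. On the support of $\tau$, the gradient vanishes and the Hessian is positive semidefinite. Hence $R$ is a correlation matrix, and so is $G=2R-R\circ R$, where $\circ$ is the entrywise product.

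Restrict both matrices to $J$. The off-diagonal entries $G_{jl}=1-(1-R_{jl})^2$ lie in $[-1,1-\delta^2]$. On $[-1,1]$ we have
$$1-\sqrt{1-t}=\sum_{i\ge1}c_it^i,\qquad c_1\ge c_2\ge\dots>0,\qquad\sum_{i>L}c_i=\binom{2L}{L}4^{-L}\ge\frac1{2\sqrt L}.$$
Thus $R=\sum_ic_iG^{\circ i}$. Every term is positive semidefinite by the Schur product theorem.

Let $L=\lceil4n/\delta^2\rceil$. For $i\ge L$ and $t\in[-1,1-\delta^2]$, we have $|t^i(1+t)|\le2/(i\delta^2)\le1/(2n)$. Diagonal dominance then gives $G^{\circ i}+G^{\circ(i+1)}\succeq I$. Consequently
$$R\succeq\frac12\sum_{i\ge L}c_{i+1}\big(G^{\circ i}+G^{\circ(i+1)}\big)\succeq\frac{I}{4\sqrt L}\succeq\frac{\delta I}{9\sqrt n}.\ ∎$$

## Appendix C. Proof of Theorem 1

Nodes outside $\mathcal X$ contribute at most $n_{\rm out}$ to either count. Assign each remaining node to one cell containing it. It suffices to treat a single cell. Let $v$ range over $V,2V,4V,\dots$, and note that
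$$\sum_v\frac{(\log v)^{2d+1}}{v}\le C\,\frac{(\log V)^{2d+1}}V.\tag{5}$$

*Part (a).* Split the active nodes into $J_0=\{j:0<\tau_j<e^V\}$ and $J_v=\{j:e^v\le\tau_j<e^{2v}\}$. By (3), the nodes of $J_v$ are $v$-absorbed. Apply Lemma 8(2) to $J_0$ with parameter $2V$ and to each $J_v$ with parameter $2v$. Let $T$ be the union of the selected sets.

Lemma 8(1), Lemma 12 and (5) give the bound on $|T|$. Every node satisfies
$$\sqrt{\tau_j}\,\mathrm{dist}(k_j,H_T)\le(n+1)e^{-V}\le n^{-3},$$
and the claim follows from the Cauchy–Schwarz inequality.

*Part (b).* Let $A$ index relevance vectors in the cell with pairwise distances at least $e^{-V}$. Choose nested sets $A_V\subset A_{2V}\subset\cdots$, where $A_v$ is a maximal subset of $A$ such that
$$S_{jj}\ge e^{-v}\quad(j\in A_v),\qquad1-R_{jl}\ge e^{-50v}\quad(j\ne l\in A_v).$$
By A.2, $|k(x)|<1$ for $x\ne0$. Distinct points therefore have nonparallel columns $\phi_j$, so $R_{jl}<1$. It follows that $A_v=A$ for large $v$.

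By Lemma 13 and (3), the kernel matrix of $A_{2v}$ has least eigenvalue at least $e^{-102v}/(9n^{3/2})$. Lemma 8(3) then gives
$$|J|\le\rho(J,60v)\qquad\text{for every }J\subset A_{2v}.\tag{6}$$
In particular $|A_V|\le CV^{d_0}$, by Lemma 8(1).

Now let $j\in A_{2v}\setminus A_v$. If $S_{jj}<e^{-v}$, then $j$ is $v$-absorbed. Otherwise, maximality gives $l\in A_v$ with $1-R_{jl}<e^{-50v}$. For $\theta=q_j/q_l$ and $h=e_j-\theta e_l$ we get
$$\theta^2\le ne^v\le e^{2v},\qquad h^\top Sh=2S_{jj}(1-R_{jl})\le e^{-40v},\qquad\|X_j-X_l\|_\infty\ge e^{-v}.$$
So $j$ is $40v$-absorbed. Apply (6) and Lemma 12 to each of these two groups, noting that $\rho(J,\cdot)$ is nondecreasing. This gives
$$|A_{2v}\setminus A_v|\le CD(\tau)(\log v)^{2d+1}/v.$$
Summing by (5) completes the proof. ∎

## Appendix D. Universal Consistency Proofs

We first record three facts.

*Density.* The space $H$ is dense in $L^2(P_X)$. Indeed, if $g\perp H$ in $L^2(P_X)$, the Fourier transform of the measure $g\,dP_X$ vanishes $\Lambda$-almost everywhere. By continuity and A.3 it vanishes everywhere, so $g=0$.

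*The reference penalty.* Almost surely $D(\mathbf 1)=o(n)$. To see this, apply Lemma 9 and the strong law with $E$ spanned by the first $m$ vectors of an orthonormal basis of $H$. Then let $m\to\infty$, using dominated convergence.

*Two lower bounds in regression.* Minimizing over $\sigma^2$, and separately using the floor, gives
$$\mathcal L(\tau,\sigma^2)\ge n\log(Q(\tau)/n)+n+D(\tau),\qquad\mathcal L(\tau,\sigma^2)\ge D(\tau)-n\log n.\tag{7}$$
Write $y=f_0(X)+\varepsilon$. Let $T$ be as in Theorem 1(a) for $\hat\tau$, and let $\Pi_T$ project onto the span of $f_0(X)$ and $\{\phi_j:j\in T\}$. Since $\|\hat w\|_{\hat\tau}^2\le Q(\hat\tau)\le\|y\|^2$, the vector $(\hat f-f_0)(X)$ is within $n^{-3/2}\|y\|$ of that span. Expanding $\|y-\hat f(X)\|^2\le Q(\hat\tau)$ yields
$$Q(\hat\tau)\ge\|\varepsilon\|^2+\tfrac n2\|\hat f-f_0\|_n^2-2\|\Pi_T\varepsilon\|^2-2n^{-3/2}\|\varepsilon\|\|y\|.\tag{8}$$

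### D.1 Proof of Theorem 2

Let $\sigma_0^2=\mathbb E\varepsilon_1^2$, which may be zero. For fixed $g\in H$, Lemma 9 provides $w$ with
$$\|g(X)-\Phi w\|^2+\|w\|^2\le\|g\|_H^2/2.\tag{9}$$
By (1), the strong law and density, $\limsup Q(\mathbf 1)/n\le\sigma_0^2$. Evaluate the right side of (2) at any fixed $\sigma^2>\sigma_0^2$ and use (7). This gives
$$\limsup Q(\hat\tau)/n\le\sigma_0^2,\qquad D(\hat\tau)\le2n\log n\ \text{ eventually}.\tag{10}$$

Apply Theorem 1 with $V=n^{1/(d+1)}$ and with $\mathcal X$ a centered ball of integer radius. Then
$$r\le n_{\rm out}+Cn^{d/(d+1)}\log^{2d+2}n,$$
and $n_{\rm out}/n\to P_X(\mathcal X^c)$. Let $T_n$ be a smallest set with the approximation property of Theorem 1(a). Letting the radius grow shows that $|T_n|=o(n)$, and that $N_{\rm rv}(\hat\tau)=o(n)$ at local minimizers. This proves parts 2 and 3 and the final assertion.

For part 1, let $Y_i'$ be $Y_i$ clipped to $[-M,M]$, and put $\varepsilon_i'=Y_i'-\mathbb E[Y_i'\mid X_i]$. Lemma 10(1) applies to $\varepsilon'$ conditionally on the design. By the Borel–Cantelli lemma, $\|\Pi_{T_n}\varepsilon'\|^2=o(n)$. Moreover,
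$$\limsup\|\varepsilon-\varepsilon'\|^2/n\le\mathbb E(Y_1-Y_1')^2,$$
which tends to zero as $M\to\infty$. Hence $\|\Pi_{T_n}\varepsilon\|^2=o(n)$. Since $\|\varepsilon\|^2/n\to\sigma_0^2$, inequalities (8) and (10) give $\|\hat f-f_0\|_n\to0$.

Finally, apply Lemma 10(2), with $(g_1,g_2)=\pm(1,-f_0)$, to the element of $H_{T_n}$ that approximates $\hat f$ uniformly. This gives $P_X(|\hat f-f_0|>t)\to0$ for every $t>0$. ∎

### D.2 Proof of Theorem 3

Let $\mathcal R^*$ be the infimum of $\mathbb E\,\ell(Yf(X))$ over measurable $f$. Bounded functions approach this infimum and $\ell$ is Lipschitz, so by density elements of $H$ approach it too. By (9), $\limsup\mathcal L_c(\hat\tau)/n\le2\mathcal R^*$.

All terms of $\mathcal L_c$ are nonnegative. Hence $D(\hat\tau)$ and $\|\hat w\|_{\hat\tau}^2$ are $O(n)$, and the empirical logistic risk of $\hat f$ is at most $\mathcal R^*+o(1)$. As in D.1, $\hat f$ is uniformly within $o(1)$ of $H_{T_n}$ for some $T_n$ with $|T_n|=o(n)$.

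Lemma 10(2) with $(g_1,g_2)=(y,0)$ now shows that, for every fixed $M$,
$$\int\min\{\ell(y\hat f(x)),M+1\}\,dP\le\mathcal R^*+o(1).$$
So $\hat f$ clipped to $[-M,M]$ has excess logistic risk at most $e^{-M}+o(1)$. This excess is the mean Kullback–Leibler divergence between the true and fitted label distributions. By Pinsker's inequality, it bounds the mean squared error of the fitted probability. Clipping changes that probability by at most $e^{-M}$. Letting $M\to\infty$ proves convergence of the probabilities, and hence of the classification error.

It remains to treat local minimizers. Since $\ell''\le1/4$, there are $z\in\mathbb R^n$ and $c_0\in\mathbb R$ such that
$$2\sum_i\ell(Y_if_w(X_i))\le c_0+\tfrac14\|z-\Phi w\|^2$$
for all $w$, with equality at $\hat w$. By (1),
$$\mathcal L_c(\tau)\le c_0+\tfrac14z^\top\Sigma_\tau^{-1}z+D(\tau),$$
with equality at $\hat\tau$. A local minimizer $\hat\tau$ of $\mathcal L_c$ is therefore a local minimizer of the right side, and Theorem 1(b) applies. ∎

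## Appendix E. Proofs of the Rates and the Counterexample

### E.1 Proof of Theorem 4

Let $w^\circ$ attain (1) for $z=f_0(X)$ and $\tau=\tau^\circ$. Put $s^2=\|\varepsilon\|^2/n$. By Bernstein's inequality, the sub-Gaussian tail bound and Lemma 10(1), the following hold with probability at least $1-1/n$:

- $c\le s^2\le C$;
- $|\langle\varepsilon,f_0(X)-\Phi w^\circ\rangle|\le C\sqrt{\Delta\log n}$;
- $\|\Pi_T\varepsilon\|^2\le C(|T|+1)\log n$ for all $T$.

On this event $Q(\tau^\circ)\le ns^2+C(\Delta+\log n)$. Comparing with $\mathcal L(\tau^\circ,s^2)$ and using (7), we get
$$n\log\frac{Q(\hat\tau)}{ns^2}+D(\hat\tau)\le C(\Delta+\log n),\qquad D(\hat\tau)\le2n\log n.\tag{11}$$
Theorem 1(a) with $V=\log^3n$ gives, for large $n$,
$$(|T|+1)\log n\le\omega:=C\log^{3d_0+1}n+D(\hat\tau)/\log^{3/2}n=o(n).$$

By (8), $Q(\hat\tau)/(ns^2)\ge1+t_1-t_2$, where $t_1=\|\hat f-f_0\|_n^2/(2s^2)$ and $t_2=C\omega/n\le1/2$. We have $t_1\le C$ because $\|y-\hat f(X)\|\le\|y\|$. Therefore
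$$\log(1+t_1-t_2)\ge\log(1+t_1)+\log(1-t_2)\ge ct_1-2t_2 .$$
Insert this in (11), and absorb the term $CD(\hat\tau)/\log^{3/2}n$ into the left side. ∎

### E.2 Proof of Corollary 5

*Upper bounds.* Put $m=\lceil n^{1/(2\beta+d_0+1)}\rceil$ and fix any cell. As $m\to\infty$, $\psi_m\to1$ locally uniformly on $\mathbb C^d$. So $f_0/\psi_m$ has bounded Hölder norm on the given cube. By Jackson's theorem [7], it is uniformly within $Cm^{-\beta}$ of some $F\in\mathcal P_m$ there. Since $F$ is bounded on a fixed cube, $\|F\|\le C^m$.

Thus $g=\iota_mF$ satisfies $|g-f_0|\le Cm^{-\beta}$ on $\mathcal X$, and $\|g\|_H\le e^v$ with $v=Cm\log m$. Take $\tau^\circ=e^{4v}\mathbf 1$. Lemma 9, with $E$ attaining $\rho(\{1,\dots,n\},2v)$, gives
$$\Delta\le C\big(nm^{-2\beta}+v^{d_0+1}\big)\le m^{d_0+1}(\log n)^C .$$
Theorem 4 gives the risk bound and $D(\hat\tau)\le m^{d_0+1}(\log n)^C$. Theorem 1 with $V=m$ then applies with $r=m^{d_0}(\log n)^C$, uniformly over the Hölder ball. This bounds $N_{\rm rv}$.

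*Lower bound.* Take $d_0=d$ and $K=\lceil(r\log^2n)^{1/d}\rceil=o(n^{1/d})$. Partition $[0,1]^d$ into $K^d$ equal cubes. In each, place a rescaled smooth bump of height $cK^{-\beta}$ with an independent random sign. The sum $f_0$ lies in the Hölder ball.

On the grid the bumps are orthogonal, with squared norms of order $\nu=nK^{-2\beta-d}$. By Lemma 10(1), there is a choice of signs such that, for every $|T|\le r$, the projection of $f_0(X)$ onto $\mathrm{span}\{\phi_j:j\in T\}$ has squared norm at most $C\nu r\log n$. On the other hand,
$$\|f_0(X)\|^2\ge c\nu K^d\ge c\nu r\log^2n.$$
So this $f_0$ is at empirical distance at least $cK^{-\beta}$ from every such $H_T$. By the first part of the proof and Theorem 1(a), $\hat f$ is within $Cn^{-3/2}=o(K^{-\beta})$ of one of them. ∎

### E.3 Proof of Proposition 6

Let
$$F_N(x)=\prod_{i=1}^2\Big(\frac{\sin\pi Nx_i}{N\sin\pi x_i}\Big)^2,\qquad k=\sum_{l\ge1}e^{-N_l}F_{N_l},\qquad N_l=2^{4^l}.$$
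We omit the normalization $k(0)=1$, since it only rescales $\tau$. The Fejér kernel $F_N$ takes values in $[0,1]$ and has integral $N^{-2}$ over the unit square. Its Fourier coefficients are positive at integer frequencies of maximum norm less than $N$, and zero elsewhere. Hence A.1 holds and $H$ contains all trigonometric polynomials.

Take $N=N_l$ and $n=N^{7/4}$. Separating the terms of $k$ before the $l$-th, write
$$e^N\Phi=G+I+E,\qquad\mathrm{rank}\,G\le4N^{1/2},\quad\|G\|\le ne^N,\quad\mathbb E\|E\|_F^2=O(nN^{-1/4}).$$
Let $J=\{j:|Y_j|>2\}$. Set $\tau_j=e^{2N}$ on $J$ and $\tau_j=0$ elsewhere. Then $\Sigma_\tau=I+MM^\top$, where $M$ consists of the columns of $G+I+E$ indexed by $J$. Singular value interlacing and Hadamard's inequality give
$$D(\tau)\le O(N^{3/2})+\sum_{j\in J}\log\big(1+\|e_j+Ee_j\|^2\big)=|J|\log2+o_P(n).$$

Let $w$ be the projection of $y_J/2$ onto the null space of $G_{\cdot J}$. Conditionally on the design and on $(|Y_j|)_j$, the signs of the $Y_j$ are independent and symmetric. Hence the conditional mean of $\|w-y_J/2\|^2+\|E_{\cdot J}w\|^2$ is at most
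$$(\mathrm{rank}\,G+\|E\|_F^2)\max_jY_j^2=o_P(n).$$
It follows that
$$Q(\tau)\le\|y-Mw\|^2+\|w\|^2=\|y\|^2-\tfrac12\|y_J\|^2+o_P(n).$$

On $J$ we have $Y_j^2/2-\log2>1$, and $P(|Y|>2)>0.045$. So $\mathcal L(\tau,1)\le0.96n$ with probability tending to one. By (7), every global minimizer then satisfies $\|y-\hat f(X)\|^2\le e^{-0.04}n$.

Since $\|y\|^2/n\to1$ and $f_0=0$, this gives $\|\hat f-f_0\|_n\ge c$. It also shows that the projection of $y$ onto the span of the active columns has squared norm at least $cn$. By Lemma 10(1), there are at least $cn$ active columns. ∎
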